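\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\tol}{tol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Certificate Synthesis up to Stationarity:\\
Nearly Tight Dimension-Free Sample Bounds\\ for Weakly Convex Scenario Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
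Certificates for black-box dynamical systems can be learned by applying a gradient method to the largest loss over sampled trajectories.
We determine, up to logarithmic factors, how many trajectories this task requires when the number of parameters is unrestricted.
The losses are non-negative, $G$-Lipschitz and $\rho$-weakly convex on a convex parameter set, and at most $\Delta$ at the initial parameter.
The task is to return a $\gamma$-stationary point of the sampled program, no worse than the initial parameter, whose loss level a new trajectory exceeds with probability at most $\epsilon$.
In the regime $G\gamma\le\rho\Delta\le G^2$, a proximal subgradient method achieves this with confidence $1-\beta$ from $O((\rho\Delta G^2\gamma^{-4}+\ln(1/\beta))/\epsilon)$ trajectories.
Our main result is a converse. In the same regime, for large $G/\gamma$, small $\epsilon$ and $\beta$, and sufficiently many parameters, no algorithm improves this sample size by more than a power of $\ln(G/\gamma)$.
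This holds even if the algorithm knows every sampled loss as a function, has unlimited computation and may discard samples, and even if a valid safety certificate exists.
For convex losses, $G^2\gamma^{-2}$ times logarithmic factors replaces $\rho\Delta G^2\gamma^{-4}$.
Thus, in the worst case, counting the samples that a subgradient method touches gives a nearly optimal risk bound for weakly convex scenario programs.
\end{abstract}

\section{Introduction}

Safety of a dynamical system can be established through a \emph{certificate}, a function of the state that obeys certain inequalities along trajectories~\cite{PJ04}.
When only trajectories are available, the certificate has to be learned, and one needs to know how likely it is to remain valid on a new trajectory.

Rickard, Abate and Margellos~\cite{RAM25} pose this as a non-convex scenario program.
They choose a parameterized template, such as a neural network, and reduce the largest loss over the sampled trajectories by subgradient steps.
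The trajectories that influence these steps form a \emph{compression set}, and its cardinality yields a risk bound through~\cite{CG23}.
Neither the state dimension nor the number of parameters appears in the bound, in contrast with~\cite{Nejati23}.
The bound is, however, \emph{a posteriori}. It does not say how many trajectories to collect, or whether another procedure would need far fewer.

For convex programs, the number of variables gives a sharp \emph{a priori} answer~\cite{CC06,CG08}.
For non-convex programs, a priori answers rest on a global capacity measure of the constraints~\cite{ATC09,Lauer24}, while the compression theory~\cite{CGR18,GC25,PCG23} takes the observed cardinality as its input.
Table~\ref{tab:lit} places these results.

\begin{table}[t]
\centering\small
\caption{Sample sizes for risk $\epsilon$ at fixed confidence, logarithmic factors omitted. The last row is tight for $G\gamma\le\rho\Delta\le G^2$, large $G/\gamma$ and sufficiently many parameters.}
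\label{tab:lit}
\begin{tabular}{l|l|l}
Setting & Sample size & Nature\\ \hline
Convex, $d$ variables~\cite{CC06,CG08} & $d/\epsilon$ & a priori, tight\\
Finite VC dimension~\cite{ATC09} & $\mathrm{VC}/\epsilon$ & a priori\\
Observed compression size $C_N$~\cite{CG23,RAM25} & $C_N/\epsilon$ & a posteriori\\
Convex, $\gamma$-stationarity, any $d$ (Proposition~\ref{prop:convex}) & $G^2/(\gamma^2\epsilon)$ & a priori\\
Weakly convex, $\gamma$-stationarity, any $d$ (Corollary~\ref{cor:main}) & $\rho\Delta G^2/(\gamma^4\epsilon)$ & a priori, tight
\end{tabular}
\end{table}

It is pointed out in~\cite{RAM25} that, without convexity, a sample may enter the compression set even though it is inactive at the final parameter, because it steered the iterates earlier on.
Their algorithm is designed to keep such samples few.
This raises the question that we address: is the charge for the path of the optimizer an artefact of compression arguments, or a statistical cost that every method must pay?
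In the convex case the charge can be reduced to roughly that of one descent step.
We show that in the weakly convex case essentially the whole path must be paid for.

The contributions are the following.
\begin{enumerate}
\item We give an a priori bound on the compression set, and hence on the risk, of a subgradient method that reaches $\gamma$-stationarity for Lipschitz, weakly convex losses (Theorem~\ref{thm:upper}). This part combines known tools.
\item We prove a lower bound for all algorithms that matches it up to logarithmic factors, for $G\gamma\le\rho\Delta\le G^2$, large $G/\gamma$ and sufficiently large parameter dimension (Theorem~\ref{thm:lower}). This is the main result. It holds for the safety loss of a scalar system with horizon two. If samples are not discarded, it also holds for smooth losses.
\item We show that for convex losses the exponent of $1/\gamma$ drops from four to at most two (Proposition~\ref{prop:convex}). The additional cost is therefore due to non-convexity.
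\end{enumerate}

\emph{Notation.}
Norms are Euclidean or operator norms, and $\Pi_\Theta$ is the projection onto a closed convex set $\Theta$.
For a smooth map $g$, we write $[g]$ for the larger of the suprema of the norms of its first and second derivatives.
The letter $C$ denotes an absolute constant that may change between occurrences.
All losses and algorithms are taken to be measurable.

\section{Certificates}

\subsection{Discrete-Time Dynamical Systems}

Consider $x(k+1)=f(x(k))$ on a Euclidean state space, with $f$ unknown.
Let $X_I$ and $X_U$ be disjoint compact sets of initial and unsafe states.
A trajectory $\xi=\{x(k)\}_{k=0}^T$ starts in $X_I$, and it is \emph{safe} if it never visits $X_U$.
Trajectories are drawn from an unknown distribution $\PP$ on a known set $\Xi$.

\subsection{Loss Functions}

Let $V_\theta$, $\theta\in\Theta\subseteq\R^d$, be a template of continuous functions of the state.
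Put $\overline V_\theta=\max_{X_I}V_\theta$ and $\underline V_\theta=\min_{X_U}V_\theta$.
We encode the safety conditions of~\cite{RAM25}, with a margin $\tau>0$, by $L=l^s+l^\Delta$, where
\begin{equation}\label{eq:loss}
\begin{aligned}
l^s(\theta)&=\max\{0,\overline V_\theta\}+\max\{0,\tau-\underline V_\theta\},\\
l^\Delta(\theta,\xi)&=\max\Big\{0,\ \tau+\max_{0\le k<T}\big(V_\theta(x(k+1))-V_\theta(x(k))\big)-\tfrac1T\big(\underline V_\theta-\overline V_\theta\big)\Big\}.
\end{aligned}
\end{equation}
If $L(\theta,\xi)<\tau$, then $\xi$ is safe.
Indeed, the gap $\underline V_\theta-\overline V_\theta$ is then positive, and each increment of $V_\theta$ is less than a fraction $1/T$ of it.
Hence $V_\theta(x(k))<\underline V_\theta$ for all $k\le T$.

We work with any loss that has the following properties.

\begin{assum}[Lipschitz, Weakly Convex Loss]\label{ass:loss}
The set $\Theta\subseteq\R^d$ is closed and convex, and $\theta_0\in\Theta$ is given.
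For every $\xi\in\Xi$, the function $L(\cdot,\xi)$ is non-negative and $G$-Lipschitz on $\Theta$, and $L(\theta_0,\xi)\le\Delta$.
Moreover, for every $\theta\in\Theta$ there is a vector $\nabla L(\theta,\xi)$ of norm at most $G$ such that
\begin{equation}\label{eq:weak}
L(\theta',\xi)\ge L(\theta,\xi)+\langle\nabla L(\theta,\xi),\theta'-\theta\rangle-\tfrac\rho2\|\theta'-\theta\|^2\qquad\forall\theta'\in\Theta.
\end{equation}
\end{assum}

The loss~\eqref{eq:loss} is a sum of maxima of linear combinations of values of $V_\theta$.
Suppose that $V_{\theta_0}$ is bounded and that, uniformly in $x$, the gradient $\nabla_\theta V_\theta(x)$ is bounded by $G/6$ and is $(\rho/6)$-Lipschitz in $\theta$.
Then Assumption~\ref{ass:loss} holds with $\Delta=6\sup|V_{\theta_0}|+2\tau$, for all dynamics and all horizons.
This includes sigmoid networks with weights in a compact convex set, on a bounded state space.
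It does not include ReLU networks in general.

\section{Data-Driven Certificates}

\subsection{Problem Statement}

Let $\cD=\{\xi^i\}_{i=1}^N$ consist of independent samples from $\PP$. Define
\[
F_\cD(\theta)=\max_{\xi\in\cD}L(\theta,\xi),\qquad \Risk(\theta,y)=\PP\{\xi\colon L(\theta,\xi)>y\}.
\]
The scenario program is to minimize $F_\cD$ over $\Theta$.
For the loss~\eqref{eq:loss} and any $y<\tau$, the probability of an unsafe trajectory is at most $\Risk(\theta,y)$.

A local method cannot be expected to minimize $F_\cD$ globally.
We use the standard notion of stationarity for weakly convex functions~\cite{DD19}, and we require that the method has not moved uphill.

\begin{defn}[$\gamma$-Solution]\label{def:sol}
For $\theta\in\Theta$, let $\hat\theta=\argmin_{\theta'\in\Theta}\{F_\cD(\theta')+\rho\|\theta'-\theta\|^2\}$.
We call $\theta$ a \emph{$\gamma$-solution for $\cD$} if $2\rho\|\theta-\hat\theta\|\le\gamma$ and $F_\cD(\theta)\le F_\cD(\theta_0)$.
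\end{defn}

The minimized function is $\rho$-strongly convex, so $\hat\theta$ is well defined.
The vector $2\rho(\theta-\hat\theta)$ is the gradient of the Moreau envelope.
Every $\theta$ with $F_\cD(\theta)=0$ is a $\gamma$-solution.

\begin{prob}[Sample Complexity]\label{prob:main}
Determine the least $N=N^\star(G,\rho,\Delta,\gamma,\epsilon,\beta)$ with the following property.
For every $d$ and every $(\Theta,\theta_0,L)$ satisfying Assumption~\ref{ass:loss}, there is an algorithm which, for every $\PP$ and with probability at least $1-\beta$, returns a $\gamma$-solution $\theta$ for $\cD$ with $\Risk(\theta,F_\cD(\theta))\le\epsilon$.
\end{prob}

The algorithm knows $\Theta$, $\theta_0$ and $L$ completely.
It may be randomized, and its computation is not restricted.

\subsection{Probabilistic Guarantees}

\begin{defn}[Compression Set]
A subset $\cC\subseteq\cD$ is a \emph{compression set} for a deterministic algorithm if the inputs $\cC$ and $\cD$ give the same output.
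It is \emph{stable} if every input $\cD'$ with $\cC\subseteq\cD'\subseteq\cD$ gives that output.
\end{defn}

\begin{thm}[A Priori Guarantee]\label{thm:upper}
Let Assumption~\ref{ass:loss} hold, and put
\begin{equation}\label{eq:K}
K=\big\lceil 128G^2/\gamma^2\big\rceil\big(1+\lfloor16\rho\Delta/\gamma^2\rfloor\big).
\end{equation}
Algorithm~\ref{alg:main} of Section~\ref{sec:synth} returns a $\gamma$-solution $\theta$ for $\cD$.
If $N\ge2K$, then with probability at least $1-\beta$,
\begin{equation}\label{eq:apriori}
\Risk(\theta,F_\cD(\theta))\le\frac{4\big(K\ln4+\ln(1/\beta)\big)}{N}.
\end{equation}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:alg}, the algorithm outputs a $\gamma$-solution $\theta$ and the level $y=F_\cD(\theta)$, and it has a stable compression set of size at most $K$.
We apply the block argument of~\cite{BHMZ20}.
Form $2K$ disjoint blocks of $\lfloor N/(2K)\rfloor\ge N/(4K)$ samples each.
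Some $K$ blocks miss the compression set.
Deleting them leaves $(\theta,y)$ unchanged, and none of their samples has loss above $y$.

Now fix any $K$ blocks. The output computed without them is independent of their samples.
The probability that it has risk above $\epsilon$, while none of these samples exceeds its level, is at most $e^{-\epsilon N/4}$.
There are at most $4^K$ choices of blocks, and~\eqref{eq:apriori} follows from the union bound.
\end{proof}

\subsection{Fundamental Limits}

The number $K$ is the cost of one descent step multiplied by the number of descent steps.
Our main theorem shows that this product is necessary.

\begin{thm}[Lower Bound]\label{thm:lower}
There are absolute constants $c_1,c_2,c_3>0$ for which the following holds. Suppose that
\begin{equation}\label{eq:regime}
G\gamma\le\rho\Delta\le G^2,\qquad G/\gamma\ge c_1,
\end{equation}
and let $\epsilon\le1/32$ and
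\begin{equation}\label{eq:Nlow}
1\le N\le\frac{c_2\,\rho\Delta G^2}{\epsilon\,\gamma^4\ln^{c_3}(G/\gamma)}.
\end{equation}
\begin{enumerate}
\item[(a)] There are a finite $d$, a compact convex $\Theta\subset\R^d$, a template that is smooth in $\theta$, and a finite family of scalar systems with $T=2$ and $x(0)$ uniform on $[0,1]$, with these properties.
The loss~\eqref{eq:loss} satisfies Assumption~\ref{ass:loss} on the trajectories of the family.
For each system, some $\theta\in\Theta$ has zero loss on all its trajectories.
Yet, for every algorithm that returns $\theta\in\Theta$ and a non-empty set $\cD'\subseteq\cD$ of retained samples, there is a system in the family for which, with probability at least $1/3$,
\[
\theta\text{ is not a $\gamma$-solution for }\cD',\qquad\text{or}\qquad\Risk(\theta,F_{\cD'}(\theta))>\epsilon.
\]
\item[(b)] On the same $\Theta$ there is a loss that satisfies Assumption~\ref{ass:loss} and has a $\rho$-Lipschitz gradient in $\theta$, such that every algorithm with $\cD'=\cD$ fails in this sense for some $\PP$.
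\end{enumerate}
\end{thm}

The proof is given in Section~\ref{sec:hard}.

\begin{cor}[Sample and Compression Complexity]\label{cor:main}
Assume~\eqref{eq:regime}, $\epsilon\le1/32$ and $\beta<1/3$. Then
\[
\frac1{C\epsilon}\left(\frac{\rho\Delta G^2}{\gamma^4\ln^{c_3}(G/\gamma)}+\ln\frac1\beta\right)\le N^\star\le\frac C\epsilon\left(\frac{\rho\Delta G^2}{\gamma^4}+\ln\frac1\beta\right).
\]
Moreover, consider the template of Theorem~\ref{thm:lower}(a) and a deterministic algorithm that always returns a $\gamma$-solution.
On some sample, all its compression sets have at least $\rho\Delta G^2/\big(C\gamma^4\ln^{c_3+1}(G/\gamma)\big)$ elements.
\end{cor}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the bounds on $N^\star$, except for the term $\ln(1/\beta)$ on the left.
For that term, take two trajectories with constant losses $0$ and $\Delta$, the second having probability $2\epsilon$.
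It is absent from $\cD$ with probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}$, and the risk is then $2\epsilon$.

For the last claim, take $\epsilon=1/32$ and the largest $N$ allowed by~\eqref{eq:Nlow}.
Suppose that compression sets of size at most $k$ always exist.
Then $(\theta,F_\cD(\theta))$ is determined by at most $k$ samples together with a worst sample.
As in~\cite{LW86}, a union bound over their indices shows that the risk exceeds $1/32$ with probability at most $(N+1)^{k+1}(31/32)^{N-k-1}$.
By Theorem~\ref{thm:lower} this is at least $1/3$.
Since $N$ is large when $c_1$ is large, we obtain $k\ge N/(C\ln N)$, and $\ln N\le C\ln(G/\gamma)$.
\end{proof}

We comment on the scope of these results.
\begin{enumerate}
\item For any fixed $G,\rho,\Delta>0$, $\epsilon\le1/32$ and $\beta<1/3$, we have $N^\star=\gamma^{-4+o(1)}$ as $\gamma\to0$. To see this, apply the lower bound with $\min\{\Delta,G^2/\rho\}$ in place of $\Delta$.
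\item Theorem~\ref{thm:lower} concerns the true risk. A sharper analysis, a validation set, or a discarding mechanism such as that of~\cite{RAM25} cannot avoid it.
\item The lower bound is asymptotic. Our proof gives a large value of $c_3$ and an extremely large $d$. It identifies the best guarantee that does not involve $d$, and it does not exclude small compression sets on particular problems.
\end{enumerate}

\section{Certificate Synthesis}\label{sec:synth}

\subsection{Certificate and Compression Set Computation}

Algorithm~\ref{alg:main} is a proximally guided subgradient method in the manner of~\cite{DG19}.
As in~\cite{RAM25,PCG23}, it records every sample that it uses.

\begin{algorithm}[ht]
\caption{Proximal synthesis with compression set computation}\label{alg:main}
\begin{algorithmic}[1]
\State $c\gets\theta_0$, \ $\cC\gets\emptyset$, \ $I\gets\lceil128G^2/\gamma^2\rceil$
\Loop
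\State $c^+\gets\textsc{Prox}(c,2\rho,I)$
\If{$F_\cD(c^+)+\rho\|c^+-c\|^2\ge F_\cD(c)-\gamma^2/(16\rho)$}
\State \Return $c$, $F_\cD(c)$ and $\cC$
\EndIf
\State $c\gets c^+$
\EndLoop
\Function{Prox}{$c,\mu,I$}
\State $\theta^1\gets c$
\For{$i=1,\dots,I$}
\State $\xi\gets$ the lexicographically first maximizer of $L(\theta^i,\cdot)$ in $\cD$
\State add $\xi$ to $\cC$ if it is not yet there
\State $\theta^{i+1}\gets\Pi_\Theta\big(\theta^i-\frac{4}{\mu(i+3)}(\nabla L(\theta^i,\xi)+\mu(\theta^i-c))\big)$
\EndFor
\State \Return the first of $\theta^1,\dots,\theta^I$ that minimizes $F_\cD+\frac\mu2\|\cdot-c\|^2$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{prop}[Properties of Algorithm~\ref{alg:main}]\label{prop:alg}
Under Assumption~\ref{ass:loss}, Algorithm~\ref{alg:main} terminates and returns a $\gamma$-solution.
The set $\cC$ is a stable compression set, and $|\cC|\le K$.
\end{prop}

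The proof is in Appendix~\ref{app:alg}.

\subsection{Convex Losses}

Convexity permits recursive regularization~\cite{AZ18,DD18,Foster19}, which replaces the $\rho\Delta/\gamma^2$ descent steps by logarithmically many.

\begin{prop}[Convex Losses]\label{prop:convex}
Let Assumption~\ref{ass:loss} hold, with~\eqref{eq:weak} valid without its quadratic term.
Keep $\rho>0$ in Definition~\ref{def:sol}, and put $J=\max\{1,\lceil\log_2(16\rho\Delta/\gamma^2)\rceil\}$.
Then a $\gamma$-solution and its level can be computed with a stable compression set of size at most
\[
K'=(J+1)\big\lceil512(J+1)^2G^2/\gamma^2\big\rceil .
\]
Hence~\eqref{eq:apriori} holds with $K'$ in place of $K$ whenever $N\ge2K'$.
\end{prop}

The proof is in Appendix~\ref{app:convex}.

\section{A Worst-Case Template}\label{sec:hard}

We hide $M$ independent signs in the system, each revealed only by a rare type of trajectory.
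We then arrange that every $\gamma$-solution commits to a value for almost all of them.
The lower bound follows by the rare-types argument of~\cite{EHKV89}.

The difficulty is to exclude other stationary points.
If each sign acts through its own coordinate, an algorithm can make many constraints active at once.
The average of more than $(G/\gamma)^2$ orthogonal gradients has norm below $\gamma$, so such a point is already stationary.
To exceed $(G/\gamma)^2$ signs, almost all active constraints must share a descent direction at \emph{every} relevant point, and this direction must not give the signs away.

In our construction a progress variable $b$ lowers all losses and brings in new constraints as it increases.
A new constraint $j$ is served at first by its own coordinate $u_j$.
Older constraints are served together by a clock $t$.
Advancing the clock gives weight to a new register $z_k$, which encodes the preceding variables and reinforces all the signs recorded in them.
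Each register lies in a unit ball, so writing it costs a bounded distance, however many signs it holds.

\subsection{Registers}

Fix a smooth convex $q\colon\R\to\R$ with $q(v)=0$ for $v\le0$ and $q(v)=v-\frac12$ for $v\ge1$.
Then $0\le q'\le1$ and $q(v)\ge v-\frac12$.
The registers are provided by the next lemma, which is proved in Appendix~\ref{app:enc}.

\begin{lem}[Encoder]\label{lem:enc}
There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$, and for each $\kappa\in(0,1)$ a constant $C_\kappa$, such that the following holds.
For every $p$ and every compact $\mathcal K\subset\R^p$ there are a finite $D$, a smooth map $\Psi$ from $\R^p$ to the unit ball of $\R^D$ with $[\Psi]\le C_\kappa$, and maps $\Dec\colon\R^D\to\R^p$ and $\chi\colon\R^D\to[0,1]$, with two properties.
\begin{enumerate}
\item[(i)] For each smooth $g\colon\R^p\to[-1,1]$, the function $g^\sharp=\chi\cdot(g\circ\Dec)$ is smooth, and $[g^\sharp]\le C_0+\kappa[g]$.
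\item[(ii)] If $v\in\mathcal K$ and $\|z-\Psi(v)\|\le c_0$, then $\chi(z)=1$ and $\|\Dec(z)-v\|\le c_0/2$.
\end{enumerate}
\end{lem}

Let $m$ be an integer larger than a suitable absolute constant. Put
\[
\ell=\lceil\log_2m\rceil,\qquad\Lambda=\ell^9,\qquad\lambda=\Lambda\sqrt m,
\]
and let $B$ be any number with $\lambda\le B\le\lambda^2$. Put
\[
M=\Big\lfloor\frac{mB}{8\Lambda}\Big\rfloor,\qquad b_j=\frac{j\Lambda}m\quad(1\le j\le M),\qquad t_0=\ell+3,\qquad n=\lceil t_0+\ell^6B\rceil+1 .
\]
Thus $0<b_j\le B/8$.
The parameter is $\theta=(t,b,u,z_1,\dots,z_n)$, with $u\in\R^M$, and
\[
\Theta=\{\theta\colon t_0\le t\le n,\ \ 0\le b\le B,\ \ |\lambda u_j|\le5B\ \forall j,\ \ \|z_k\|\le1\ \forall k\}.
\]
The dimensions of the registers are fixed in order.
The vector $v_k=(b,u,z_1,\dots,z_{k-1})$ ranges over a compact set.
Applying Lemma~\ref{lem:enc} to that set gives the dimension of $z_k$, maps $\Psi_k$ and $\Dec_k$, and an operation $\sharp$ that turns functions of $v_k$ into functions of $z_k$.
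Here $\kappa$ is a small absolute constant, chosen in Appendix~\ref{app:reg}.

Define
\[
S(v)=q'(v)-q'(-v),\qquad Z(v)=q'(v-2)-q'(-v-2),\qquad\eta(\sigma)=q(\sigma)-q(\sigma-1).
\]
Both $S$ and $Z$ are odd and non-decreasing.
We have $S=1$ on $[1,\infty)$, $Z=0$ on $[-2,2]$, and $Z=1$ on $[3,\infty)$.
The function $\eta$ is non-decreasing, vanishes for $\sigma\le0$, and equals $1$ for $\sigma\ge2$.
By telescoping, $\sum_{k\in\mathbb Z}\eta'(t-k)=1$.

Register $k$ holds a vote $r_{j,k}(z_k)\in[-1,1]$ on the sign of index $j$.
The votes are averaged over a window whose length grows with $b-b_j$:
\begin{equation}\label{eq:W}
W_j=\frac1{A_j}\sum_{k=1}^n\eta(t-k)\,e^{-(t-k)/A_j}\,r_{j,k}(z_k),\qquad A_j=1+q(b-b_j).
\end{equation}
At $t=k$ only the registers before $k$ contribute, so the value is a function of $v_k$, which we denote by $W_j(k,v_k)$.
We may therefore define, by induction on $k$ and starting from $p^i_{j,0}=0$,
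\begin{equation}\label{eq:votes}
\begin{aligned}
p^0_{j,k}&=\big(Z(\sqrt m\,u_j)\big)^\sharp,\qquad\quad p^i_{j,k}=\big(p^{i-1}_{j,k-1}(z_{k-1})\big)^\sharp\quad(1\le i\le\ell),\\
r_{j,k}&=\Big(S\big(S(8W_j(k,v_k))+2p^\ell_{j,k-1}(z_{k-1})\big)\Big)^\sharp .
\end{aligned}
\end{equation}
All these functions are defined on the whole Euclidean space.
A vote repeats the sign of the current average unless a large value of $u_j$ overrules it.
The function $Z(\sqrt m\,u_j)$ is steep, so it is passed through $\ell+1$ registers before it is used.
Each of them flattens it, by Lemma~\ref{lem:enc}(i).

\subsection{Loss Functions}

Put $e_k=\|z_k-\Psi_k(v_k)\|$, which is at most $2$ on $\Theta$, and
\[
\tol(\sigma)=3q'(-\sigma)+\ell^{-2}\big(1+q(\sigma+1)\big).
\]
We have $\tol\ge\ell^{-2}$ everywhere, $\tol(\sigma)\ge3$ for $\sigma\le-1$, and $\tol(\sigma)=\ell^{-2}(\sigma+\frac32)$ for $\sigma\ge0$.
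Define two non-negative penalties,
\[
P=\ell^2\sum_{k=1}^nq\big(\ell\,(e_k-\tol(t-k))\big),\qquad
R=\frac{t-t_0}{\ell^6}+\frac1{\ell^7m}\sum_{j=1}^Mq\big(|\lambda u_j|-\Lambda+1\big).
\]
The first keeps recent registers close to their targets, and it places no condition on old ones.
Next let $\psi(w)=1-\ell^{-4}w-q(16w-4)$.
For $1\le j\le M$ and $s\in\{-1,1\}$, set
\begin{equation}\label{eq:g}
g_0=\frac B2-b+P+R,\qquad h_{j,s}=2q(b-b_j)\,\psi(sW_j)-s\lambda u_j,\qquad g_{j,s}=g_0+h_{j,s}.
\end{equation}
The initial point $\theta_0$ has $t=t_0$, $b=0$, $u=0$ and, recursively, $z_k=\Psi_k(v_k)$.
There $P=R=h_{j,s}=0$, so $g_0=g_{j,s}=B/2$.

\begin{prop}[Regularity]\label{prop:reg}
At every point,
\begin{equation}\label{eq:Wbounds}
|W_j|\le2,\qquad\|\nabla W_j\|\le\frac C{\sqrt{A_j}},\qquad|\partial_tW_j|+|\partial_bW_j|+\|\nabla^2W_j\|\le\frac C{A_j}.
\end{equation}
On $\Theta$ we have $P+\|\nabla P\|\le C\ell^5$.
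The functions $g_0$ and $g_{j,s}$ are smooth, and on $\Theta$ their gradients have norm at most $C_1\lambda$ and their Hessians have norm at most $\ell^{12}$, where $C_1\ge1$ is absolute.
\end{prop}

Let $\cS$ be a possibly empty set of pairs $(j,s)$, with at most one sign for each $j$. Put
\[
H=\max\big(\{0\}\cup\{h_{j,s}\colon(j,s)\in\cS\}\big),\qquad\Gamma_\cS=g_0+H .
\]
The key property is that $\Gamma_\cS$ has no nearly stationary point at or below its initial value until $b$ has reached $B$.

\begin{prop}[Descent]\label{prop:descent}
Let $\theta\in\Theta$ satisfy $\Gamma_\cS(\theta)\le B/2$, and suppose that $b<B$ or $H>\Lambda$.
Then there is a feasible direction of norm at most $C$ along which the one-sided derivative of $\Gamma_\cS$ is at most $-\frac12\ell^{-5}$ and that of $R$ is at most $14\ell^{-6}$.
\end{prop}

These propositions are proved in Appendices~\ref{app:reg} and~\ref{app:descent}.

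\subsection{Proof of Theorem~\ref{thm:lower}}

We first work with $G=C_1\lambda$, $\rho=\ell^{12}$, $\gamma=\ell^{-6}$ and $\Delta=61B$, and we rescale at the end.

\emph{Step 1: The systems.}
Call $0$ and the pairs $(j,s)$ \emph{types}.
Let $X_I=[0,1]$ and $X_U=[2,3]$, and choose distinct states $x_i,x_i'>3$ for all types $i$.
Set
\[
V_\theta=0\text{ on }X_I,\qquad V_\theta=2\tau\text{ on }X_U,\qquad V_\theta(x_i)=g_0(\theta),\qquad V_\theta(x_i')=g_0(\theta)+g_i(\theta),
\]
and interpolate linearly in $x$.
Partition $[0,1]$ into intervals $U_1,\dots,U_M$ of length $8\epsilon/M$ and an interval $U_0$ of length $1-8\epsilon\ge3/4$.
For each sign vector $(s_1,\dots,s_M)$, define a system by
\[
f=x_0\text{ on }U_0,\qquad f=x_{(j,s_j)}\text{ on }U_j,\qquad f(x_i)=x_i',
\]
and $f(x)=x$ elsewhere.
For a trajectory of type $i$, the loss~\eqref{eq:loss} equals $L_i=\max\{0,g_0,g_i\}$.
Assumption~\ref{ass:loss} holds by Proposition~\ref{prop:reg}.
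For non-empty $\cD'$ we have $F_{\cD'}=\max\{0,\Gamma_\cS\}$, where $\cS$ is the set of pairs that occur in $\cD'$.

\emph{Step 2: A valid certificate exists.}
Let $\cS=\{(j,s_j)\colon j\le M\}$, and minimize $\Gamma_\cS+2R$ over the compact set $\Theta$.
The minimum is at most the value $B/2$ at $\theta_0$.
Since $28\ell^{-6}<\frac12\ell^{-5}$, Proposition~\ref{prop:descent} forces $b=B$ and $H\le\Lambda$ at a minimizer.
Then $3R\le B$, and so $\Gamma_\cS\le-B/6+C\ell^5+\Lambda<0$.
All trajectories have zero loss at this point.

\emph{Step 3: Every solution commits to most signs.}
Let $\theta$ be a $\gamma$-solution for $\cD'$, and write $F=F_{\cD'}$.
The point $\hat\theta$ of Definition~\ref{def:sol} satisfies $F(\hat\theta)\le F(\theta)\le B/2$.
By its optimality, the derivative of $F$ at $\hat\theta$ along any feasible direction $v$ is at least $-\ell^{-6}\|v\|$.
We claim that, at $\hat\theta$,
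\begin{equation}\label{eq:commit}
b\ge B/2,\qquad F-g_0\le b-B/2,\qquad R\le B.
\end{equation}
The last inequality follows from $g_0\le B/2$.
If $\Gamma_\cS(\hat\theta)\le0$, then $F=0$ and $B/2-b\le g_0\le0$, which gives the first two.
Otherwise $F=\Gamma_\cS$ near $\hat\theta$, and Proposition~\ref{prop:descent} gives $b=B$ and $F-g_0=H\le\Lambda\le B/2$.
This proves the claim.

Each $j$ with $|\lambda u_j|>B/4$ contributes at least $B/(8\ell^7m)$ to $R$.
There are thus at most $8\ell^7m\le M/8$ such indices. Call the remaining ones \emph{committed}.
For a committed $j$, choose a sign $\sigma_j$ with $\sigma_jW_j\le0$, so that $\psi(\sigma_jW_j)\ge1$.
By~\eqref{eq:commit}, at $\hat\theta$,
\[
g_{j,\sigma_j}-F\ \ge\ 2\Big(b-\frac B8\Big)-1-\frac B4-\Big(b-\frac B2\Big)\ =\ b-1\ \ge\ \frac B2-1 .
\]
Passing from $\hat\theta$ to $\theta$ changes the left-hand side by at most $G\gamma/\rho=C_1\lambda\ell^{-18}\le B/4$. Hence
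\begin{equation}\label{eq:violate}
L_{j,\sigma_j}(\theta)>F(\theta)\qquad\text{for every committed }j .
\end{equation}

\emph{Step 4: Unseen signs.}
Draw the signs $s_j$ independently and uniformly, and let $N\le M/(64\epsilon)$.
The expected number of indices $j\ge1$ that occur in $\cD$ is at most $8\epsilon N\le M/8$.
By Markov's inequality, at most $M/2$ occur with probability at least $3/4$.
Condition on such a sample and on the internal randomness of the algorithm, and suppose that the output is a $\gamma$-solution for $\cD'$.

The committed indices and the signs $\sigma_j$ are now fixed.
At least $3M/8$ committed indices do not occur in $\cD$, and their signs $s_j$ are still independent and uniform.
By Hoeffding's inequality, more than $M/8$ of them have $s_j=\sigma_j$ with probability at least $0.9$.
Each such index contributes $8\epsilon/M$ to the risk, by~\eqref{eq:violate}, so the risk exceeds $\epsilon$.
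The algorithm therefore fails with probability at least $\frac34\cdot0.9>\frac13$ on average over the signs, and hence for some fixed sign vector.

\emph{Step 5: Smooth losses.}
For part (b), give type $i$ the loss $g_i+60B$.
On $\Theta$ we have $g_0\ge-B/2$ and $\psi(sW_j)\ge-27$, so $h_{j,s}\ge-59B$.
These losses are thus non-negative, and they are at most $61B$ at $\theta_0$.
Type $0$ occurs in $\cD$ with probability at least $3/4$, and then $F_\cD=\Gamma_\cS+60B$.
Proposition~\ref{prop:descent} gives $b=B$ and $H\le\Lambda$ at $\hat\theta$, and Steps~3 and~4 apply as before.
The failure probability is at least $\frac12\cdot0.9>\frac13$.

\emph{Step 6: Rescaling.}
Now let $G,\rho,\Delta,\gamma$ satisfy~\eqref{eq:regime}.
Replace $\Theta$ by $\varsigma\Theta$, $\theta_0$ by $\varsigma\theta_0$, and each $g_i$ by $\alpha g_i(\cdot/\varsigma)$, where
\[
\varsigma=\ell^{18}\gamma/\rho,\qquad\alpha=\ell^{24}\gamma^2/\rho .
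\]
This turns the constants $\ell^{12}$ and $\ell^{-6}$ into exactly $\rho$ and $\gamma$, so it maps solutions to solutions and preserves risks.
The Lipschitz constant becomes $C_1\ell^6\lambda\gamma$, and the initial loss is at most $61\alpha B$.
Take the largest $m$ with $61C_1\ell^{24}\lambda\le G/\gamma$, and put
\[
B=\min\Big\{\lambda^2,\ \frac{\rho\Delta}{61\ell^{24}\gamma^2}\Big\}.
\]
Then $m$ is large if $c_1$ is large, and Assumption~\ref{ass:loss} holds with the given constants.
We have $B\ge\lambda$ because $\rho\Delta/\gamma^2\ge G/\gamma$.
By the maximality of $m$, $\lambda\ge G/(C\gamma\ell^{24})$.
Together with $\rho\Delta\le G^2$, this gives $B\ge\rho\Delta/(C\gamma^2\ell^{48})$. Finally,
\[
M\ge\frac{\lambda^2B}{16\Lambda^3}\ge\frac{\rho\Delta G^2}{C\gamma^4\ell^{123}},\qquad\ell\le C\ln(G/\gamma).
\]
So~\eqref{eq:Nlow}, with $c_3=123$ and $c_2$ small, implies $N\le M/(64\epsilon)$. \qed

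\section{Comparison with Related Work}

\subsection{Scenario and Compression Bounds}

The results of~\cite{CGR18,CG23,GC25,PCG23} convert an observed compression size into a risk bound.
Paccagnan and Tirlea~\cite{PT26} and Calafiore~\cite{Cal26} have shown that this conversion is sharp.
Those results leave open how small the compression set can be for a given class of programs, and whether an algorithm without compression could do better.
Corollary~\ref{cor:main} answers both questions for $\gamma$-solutions under~\eqref{eq:regime}, up to logarithmic factors.

The margin-based bounds of Lauer~\cite{Lauer24} can also be independent of the dimension.
They rest on a Rademacher complexity of the entire constraint class.
Theorem~\ref{thm:upper} uses only local regularity and the initial loss, and it allows $\Theta$ to be unbounded.

If no certificate is wanted and all sampled trajectories are safe, then $\ln(1/\beta)/\epsilon$ trajectories suffice to verify safety directly; see~\cite{Badings22} for this approach.
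The difference between the two approaches is examined numerically in~\cite{RAM25}.
Theorem~\ref{thm:lower}(a) exhibits safe systems and a template for which the ratio of the sample sizes is $\gamma^{-4+o(1)}$.

\subsection{Complexity of Finding Stationary Points}

The rate $\rho\Delta G^2\gamma^{-4}$ is the iteration complexity of subgradient methods for weakly convex functions~\cite{DD19,DG19}.
Li and Pan~\cite{LP26} proved that it is the optimal number of first-order oracle calls, and Kornowski~\cite{Kor26} settled the corresponding question for Goldstein stationarity.
Such bounds use chain constructions in the tradition of~\cite{Carmon20}, and they rely on a query revealing the function only locally.
They do not bound the number of samples, since a sample reveals its entire loss function.
Our algorithm can inspect the whole sampled landscape, which is why Proposition~\ref{prop:descent} has to hold for every subsample and throughout the initial sublevel set.

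The distinction between local queries and samples was studied by Foster et al.~\cite{Foster19} for expected convex losses.
For an expectation of non-convex losses with Lipschitz gradients, variance reduction finds a $\gamma$-stationary point from $O(\gamma^{-3})$ samples~\cite{Fang18}.
By Theorem~\ref{thm:lower}(b), smoothness gives no such saving when the objective is a worst-case loss and the criterion is the probability of violation.

\section{Conclusions}

For Lipschitz, weakly convex losses in the regime~\eqref{eq:regime}, we have determined up to logarithmic factors the dimension-free number of trajectories needed to obtain a reliable $\gamma$-solution.
It is the iteration count of a subgradient method divided by the risk.
In the worst case, the statistical cost of the optimization path is therefore unavoidable, whereas for convex losses only a polylogarithmic part of it remains.

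We have not determined the exact logarithmic factors, the dependence on $\Delta$ outside~\eqref{eq:regime}, or the smallest dimension in which the lower bound holds.
Templates that are not weakly convex, such as ReLU networks, also remain to be treated.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:alg} -- Properties of Algorithm~\ref{alg:main}}\label{app:alg}

Write $F=F_\cD$. We first analyse \textsc{Prox} by the weighting argument of~\cite{LSB12}.
Suppose that~\eqref{eq:weak} holds with $\rho$ replaced by a constant of at most $\mu/2$.
Let $\theta^*$ minimize $\Phi=F+\frac\mu2\|\cdot-c\|^2$ on $\Theta$.
Put $\alpha_i=4/(\mu(i+3))$ and $D_i=\|\theta^i-\theta^*\|^2$.

Since $\alpha_i\mu\le1$ and $c\in\Theta$, we have $\|\theta^{i+1}-c\|\le(1-\alpha_i\mu)\|\theta^i-c\|+\alpha_iG$.
Hence $\|\theta^i-c\|\le G/\mu$ for all $i$, and the step direction $d_i=\nabla L(\theta^i,\xi)+\mu(\theta^i-c)$ has norm at most $2G$.
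As $\xi$ is a worst sample at $\theta^i$,
\[
\Phi(\theta^*)\ge\Phi(\theta^i)+\langle d_i,\theta^*-\theta^i\rangle+\tfrac\mu4D_i .
\]
Also $D_{i+1}\le D_i-2\alpha_i\langle d_i,\theta^i-\theta^*\rangle+4\alpha_i^2G^2$. Combining the two inequalities gives
\[
(i+2)\big(\Phi(\theta^i)-\Phi(\theta^*)\big)\le\frac\mu8\big((i+1)(i+2)D_i-(i+2)(i+3)D_{i+1}\big)+\frac{8G^2}\mu .
\]
From $\Phi(\theta^*)\le\Phi(c)$ we get $D_1\le4G^2/\mu^2$. Summing over $i$ yields
\begin{equation}\label{eq:prox}
\min_{i\le I}\Phi(\theta^i)-\Phi(\theta^*)\le\frac{2(8I+3)}{I(I+5)}\,\frac{G^2}\mu\le\frac{16G^2}{\mu I}.
\end{equation}

In Algorithm~\ref{alg:main} we have $\mu=2\rho$, and the right-hand side is at most $\delta=\gamma^2/(16\rho)$.
Each round except the last lowers $F(c)$ by more than $\delta$.
Thus $F(c)\le F(\theta_0)$ throughout, there are at most $1+\lfloor\Delta/\delta\rfloor$ rounds, and $|\cC|\le K$.
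In the last round $\Phi(c)-\Phi(\theta^*)\le2\delta$.
Since $\Phi$ is $\rho$-strongly convex, $(2\rho\|c-\theta^*\|)^2\le16\rho\delta=\gamma^2$.
So $c$ is a $\gamma$-solution.

The algorithm accesses $\cD$ only through the selected maximizers, which also supply all the values of $F$ that it uses.
If $\cC\subseteq\cD'\subseteq\cD$, then by induction the same maximizer is selected at every step on input $\cD'$.
Hence $\cC$ is stable. \qed

\subsection{Proof of Proposition~\ref{prop:convex} -- Convex Losses}\label{app:convex}

Extend $F=F_\cD$ by $+\infty$ outside $\Theta$.
Put $\mu_i=2^{i+1-J}\rho$ for $0\le i\le J$, so that $\mu_J=2\rho$ and $\mu_0\le\gamma^2/(8\Delta)$.
Let $I=\lceil512(J+1)^2G^2/\gamma^2\rceil$ and $\delta=\gamma/(4J+4)$. Define
\[
\Phi_0=F+\tfrac{\mu_0}2\|\cdot-\theta_0\|^2,\qquad\Phi_i=\Phi_{i-1}+\tfrac{\mu_{i-1}}2\|\cdot-\theta_i\|^2 .
\]
Up to a constant, $\Phi_i=F+\frac{\mu_i}2\|\cdot-\bar\theta_i\|^2$, where $\bar\theta_i$ is a convex combination of $\theta_0,\dots,\theta_i$.
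Let $\theta_{i+1}$ be the better, for $\Phi_i$, of $\theta_i$ and $\textsc{Prox}(\bar\theta_i,\mu_i,I)$.
The output is $\theta_{J+1}$ together with its level.
As before, the at most $(J+1)I$ selected samples form a stable compression set. Moreover,
\[
F(\theta_{J+1})\le\Phi_J(\theta_{J+1})\le\Phi_J(\theta_J)=\Phi_{J-1}(\theta_J)\le\dots\le F(\theta_0).
\]

Let $\theta_i^*$ minimize $\Phi_i$.
By~\eqref{eq:prox} and $\mu_i$-strong convexity, $\mu_i\|\theta_{i+1}-\theta_i^*\|\le\delta$.
So $\Phi_{i+1}$ has a subgradient of norm at most $\delta$ at $\theta_i^*$, and $\|\theta^*_{i+1}-\theta^*_i\|\le\delta/\mu_{i+1}$.
Summing gives $\|\theta_J^*-\theta_i^*\|\le\delta/\mu_i$. It follows that
\[
\mu_{i-1}\|\theta_J^*-\theta_i\|\le2\delta\quad(1\le i\le J),\qquad\mu_0\|\theta_J^*-\theta_0\|\le\delta+\sqrt{2\mu_0\Delta}\le\delta+\gamma/2 .
\]
By optimality of $\theta_J^*$, the function $F$ has a subgradient there of norm at most $\gamma/2+(2J+1)\delta$.
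For convex $F$, the map $\theta\mapsto2\rho(\theta-\hat\theta)$ is $2\rho$-Lipschitz, and its norm is at most that of any subgradient at $\theta$.
Its norm at $\theta_{J+1}$ is therefore at most $\gamma/2+(2J+2)\delta=\gamma$.
The risk bound follows as in the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Lemma~\ref{lem:enc} -- Encoder}\label{app:enc}

Let $\varphi(v)=e^{-\|v\|^2/2}\big(v^{\otimes i}/\sqrt{i!}\big)_{i\ge0}$ be the Gaussian feature map into a Hilbert space $\mathcal H$.
It satisfies $\langle\varphi(v),\varphi(v')\rangle=e^{-\|v-v'\|^2/2}$.
Differentiating this identity shows that the derivatives of $\varphi$ of orders $0,1,2,3$ along a unit vector have norms $1,1,\sqrt3,\sqrt{15}$.
Thus $\mathrm D\varphi(v)$ is an isometry, and by polarization $\mathrm D^2\varphi$ and $\mathrm D^3\varphi$ are bounded independently of $p$.

Take $c_0$ small, and let $\mathcal N\subset\mathcal H$ be the open $4c_0$-neighbourhood of $\varphi(\R^p)$.
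Suppose that $\|z-\varphi(v_0)\|<4c_0$.
Any $v$ with $\|z-\varphi(v)\|\le\|z-\varphi(v_0)\|$ satisfies $2-2e^{-\|v-v_0\|^2/2}<(8c_0)^2$, and hence $\|v-v_0\|<16c_0$.
On the ball of that radius about $v_0$ we have $\|z-\varphi(v)\|\le20c_0$.
There the Hessian of $v\mapsto\frac12\|z-\varphi(v)\|^2$ is
\[
\mathrm{Id}-\langle z-\varphi(v),\mathrm D^2\varphi(v)\rangle\succeq\tfrac12\mathrm{Id}.
\]
This function therefore has a unique global minimizer $\nu(z)$, and $\|\nu(z)-v_0\|<16c_0$.
Apply the implicit function theorem to $\mathrm D\varphi(v)^*(\varphi(v)-z)=0$.
It shows that $\nu$ is smooth on $\mathcal N$, with $[\nu]\le C$.

On $\mathcal N$ put
\[
\chi(z)=1-q'\left(\frac{\|z-\varphi(\nu(z))\|^2-4c_0^2}{5c_0^2}\right),
\]
and put $\chi=0$ elsewhere.
Then $\chi=1$ within distance $2c_0$ of $\varphi(\R^p)$, and $\chi=0$ beyond distance $3c_0$.
So $\chi$ is smooth, and $[\chi]\le C_0$ for an absolute $C_0\ge1$.

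For $\mu\ge32$, set $\Dec=\nu/\mu$ on $\mathcal N$ and $\Dec=0$ elsewhere.
The product and chain rules give $[g^\sharp]\le C_0+C[g]/\mu$, which is (i) once $\mu\ge C/\kappa$.

The set $\varphi(\mu\mathcal K)$ is compact, so it lies within distance $c_0$ of a finite-dimensional subspace of $\mathcal H$.
Identify that subspace with $\R^D$, restrict $\chi$ and $\Dec$ to it, and let $\Psi(v)$ be the orthogonal projection of $\varphi(\mu v)$ onto it.
Then $\|\Psi\|\le1$ and $[\Psi]\le C\mu^2$.
If $v\in\mathcal K$ and $\|z-\Psi(v)\|\le c_0$, then $\|z-\varphi(\mu v)\|\le2c_0$.
Hence $\chi(z)=1$ and $\|\Dec(z)-v\|\le16c_0/\mu\le c_0/2$, which is (ii). \qed

\subsection{Proof of Proposition~\ref{prop:reg} -- Regularity}\label{app:reg}

\emph{The averages.}
For $A\ge1$, let $\omega(\sigma,A)=\eta(\sigma)e^{-\sigma/A}/A$.
It vanishes for $\sigma\le0$, and $0\le\omega\le1/A$.
We have $\sum_k\omega(t-k,A)\le(A+1)/A\le2$, and hence $\sum_k\omega(t-k,A)^2\le2/A$.
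For $\sigma>0$, every partial derivative of $\omega$ of order one or two is at most
\[
C\big(A^{-1}\mathbf 1\{\sigma<2\}+A^{-2}e^{-\sigma/(2A)}\big)
\]
in absolute value. Summed over $\sigma=t-k$, these bounds give at most $C/A$.

Each vote depends on a separate register, so the Hessian of $W_j$ in the registers is block diagonal.
It follows that~\eqref{eq:Wbounds} holds whenever the contributing votes satisfy $[r_{j,k}]\le2C_0$, with constants that do not depend on $\kappa$.

\emph{The votes.}
We have $[Z(\sqrt m\,u_j)]\le Cm\le C2^\ell$.
If $\kappa\le1/4$, repeated use of Lemma~\ref{lem:enc}(i) gives
\[
[p^\ell_{j,k}]\le\tfrac43C_0+C2^\ell4^{-\ell}\le2C_0 .
\]
Suppose that $[r_{j,k'}]\le2C_0$ for all $k'<k$.
By the preceding paragraphs, the function of $v_k$ to which $\sharp$ is applied in the definition of $r_{j,k}$ has $[\,\cdot\,]\le C_2$, where $C_2$ is absolute and independent of $\kappa$.
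Fix $\kappa=\min\{1/4,C_0/C_2\}$.
Then $[r_{j,k}]\le2C_0$, which completes the induction and proves~\eqref{eq:Wbounds}.
From now on $C_\kappa$ is an absolute constant.

\emph{The functions $h_{j,s}$.}
On $[-2,2]$, the function $\psi$ and its first two derivatives are bounded by $C$.
Since $q(b-b_j)\le A_j$, the bounds~\eqref{eq:Wbounds} give $\|\nabla^2h_{j,s}\|\le C$ and $\|\nabla h_{j,s}\|\le C\sqrt{A_j}+\lambda$.
The latter is at most $C\lambda$ on $\Theta$, because $A_j\le B+1\le\lambda^2+1$.

\emph{The penalties.}
We have $\|\nabla R\|\le1+\ell^{-7}\lambda\sqrt M/m\le1+\sqrt B$ and $\|\nabla^2R\|\le C\ell^{-7}\lambda^2/m=C\ell^{11}$.

The $k$th term of $P$ vanishes, along with its derivatives, unless $e_k>\tol(t-k)\ge\ell^{-2}$.
It is therefore smooth.
On $\Theta$ it is non-zero only if $-1<t-k<2\ell^2$, so at most $3\ell^2$ terms are non-zero.
For each of these, $\|\nabla e_k\|\le C$ and $\|\nabla^2e_k\|\le C\ell^2$.
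The term thus has value and gradient at most $C\ell^3$, and Hessian at most $C\ell^5$.
Hence $P+\|\nabla P\|\le C\ell^5$ and $\|\nabla^2P\|\le C\ell^7$.
Adding these bounds proves the proposition for large $m$. \qed

\subsection{Proof of Proposition~\ref{prop:descent} -- Descent}\label{app:descent}

A dot denotes the one-sided derivative along the direction being constructed, and unspecified components of the direction are zero.
The hypothesis $\Gamma_\cS\le B/2$ reads $P+R+H\le b$. In particular,
\begin{equation}\label{eq:room}
t\le t_0+\ell^6B\le n-1,\qquad b\ge H .
\end{equation}

\emph{Case 1: at least $\ell^8m$ indices have $|\lambda u_j|\ge\Lambda$.}
Choose $\ell^8m$ of them, and set $\lambda\dot u_j=-\operatorname{sign}(u_j)$ for these.
The direction is feasible, and its norm is $\ell^4\sqrt m/\lambda=\ell^{-5}$.
We have $\dot R=-\ell$, $\dot P\le C$ and $\dot H\le1$, which proves the claim.

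\emph{The clock.}
From now on fewer than $\ell^8m$ indices have $|\lambda u_j|\ge\Lambda$.
We set $\dot t=1$, which is feasible by~\eqref{eq:room}.
Let $k^*=\lceil t\rceil$.
If $e_{k^*}>0$, we also move $z_{k^*}$ towards $\Psi_{k^*}(v_{k^*})$ at speed $1+\sup|\tol'|\le C$.
This is feasible because the target lies in the unit ball.
It does not contribute to any $\dot W_j$, because $\eta(t-k^*)=0$.

The remaining components will satisfy $\|(\dot b,\dot u)\|\le2\ell^{-3}$.
Then no term of $P$ has a positive derivative.
\begin{itemize}
\item For $k>k^*$ we have $\tol(t-k)\ge3$, so the term vanishes near $\theta$.
\item For $k=k^*$, either $e_k=0$ and the term vanishes near $\theta$, or $e_k-\tol(t-k)$ decreases by the choice of speed.
\item For $k<k^*$, the vector $v_k$ contains neither $t$ nor $z_{k^*}$. Hence $|\dot e_k|\le C\ell^{-3}$, while $\tol(t-k)$ grows at rate $\ell^{-2}$.
\end{itemize}
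Furthermore, \eqref{eq:Wbounds} gives
\begin{equation}\label{eq:hcrude}
\dot h_{j,s}\le C-s\lambda\dot u_j .
\end{equation}

\emph{Case 2: $e_k>3/\ell$ for some $k$ with $0<t-k<\ell+3$.}
Take $\dot b=0$ and $\dot u=0$.
Since $\tol(t-k)\le2/\ell$, the argument of $q$ in the $k$th term of $P$ is at least $1$.
Hence $\dot P\le-\ell^3\ell^{-2}=-\ell$, whereas $\dot H\le C$ and $\dot R=\ell^{-6}$.
This proves the claim.

\emph{Case 3: $e_k\le3/\ell$ for all $k$ with $0<t-k<\ell+3$.}
Call $k$ \emph{current} if $0<t-k<2$.
There are at most two current indices, and they satisfy $\ell+2\le k\le n$.

\emph{Reading the current votes.}
Fix a current $k$, and put $\tilde v=\Dec_k(z_k)$.
By Lemma~\ref{lem:enc}(ii), the cutoff $\chi$ equals $1$ at $z_k$, and $\|\tilde v-v_k\|\le c_0/2$.
The $z_{k-1}$-component of $\tilde v$ is thus within $c_0/2+3/\ell\le c_0$ of $\Psi_{k-1}(v_{k-1})$.
So Lemma~\ref{lem:enc}(ii) applies to that component too, and it decodes to within $c_0/2$ of $v_{k-1}$.
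We continue in this way down to register $k-\ell-1$, and we let $\tilde u$ be the $u$-component of the last decoded vector.
Then $\|\tilde u-u\|\le1$, and by~\eqref{eq:votes},
\begin{equation}\label{eq:read}
r_{j,k}(z_k)=S\big(S(8W_j(k,\tilde v))+2Z(\sqrt m\,\tilde u_j)\big)\qquad\text{for all }j .
\end{equation}
The vector $\tilde u$ does not depend on $j$, so at most $m$ indices have $\sqrt m\,|\tilde u_j-u_j|>1$.

\emph{Exceptional pairs.}
Call $(j,s)\in\cS$ \emph{active} if $h_{j,s}=H$.
Only active pairs, and the constant $0$ when $H=0$, matter for $\dot H$.
For an active pair write
\[
a=b-b_j,\qquad y=s\sqrt m\,u_j,\qquad w=sW_j,
\]
so that
\begin{equation}\label{eq:active}
2q(a)\psi(w)=H+\Lambda y .
\end{equation}
Call the pair \emph{exceptional} if at least one of the following holds:
\begin{enumerate}
\item[(E1)] $y\le-1$;
\item[(E2)] $0<a<10\Lambda$;
\item[(E3)] $\sqrt m\,|\tilde u_j-u_j|>1$ for some current $k$.
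\end{enumerate}
Fewer than $\ell^8m$ pairs satisfy (E1), and at most $13m$ satisfy (E2) or (E3).

Set $\lambda\dot u_j=\ell s$ for every exceptional pair.
This is feasible, since~\eqref{eq:active} gives $s\lambda u_j=\Lambda y\le4B$.
We have $\|\dot u\|\le\ell\sqrt{(\ell^8+13)m}/\lambda\le2\ell^{-4}$.
For pairs satisfying (E1), $|u_j|$ decreases. Therefore
\[
\dot R\le\ell^{-6}+13m\cdot\frac{\ell}{\ell^7m}=14\ell^{-6},\qquad\dot g_0\le-\dot b+14\ell^{-6}.
\]
By~\eqref{eq:hcrude}, every exceptional pair has $\dot h_{j,s}\le C-\ell\le-1$.

\emph{The other active pairs.}
Such a pair has $\dot u_j=0$ and $y>-1$, and either $a\le0$ or $a\ge10\Lambda$.
If $a\le0$, then $\dot h_{j,s}=0$, and~\eqref{eq:active} gives $H=-\Lambda y<\Lambda$.

Suppose that $a\ge10\Lambda$.
Then~\eqref{eq:active} gives $\psi(w)>-1$, and hence $w<1/2$.
With $\zeta=q'(16w-4)$ we have
\begin{equation}\label{eq:hdot}
\dot h_{j,s}=2\psi(w)\,\dot b-2q(a)\,(\ell^{-4}+16\zeta)\,\dot w .
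\end{equation}
Call the pair \emph{driven} if $w\ge1/4$ or $y\ge4$.
We claim that a driven pair has $s\,r_{j,k}(z_k)=1$ for every current $k$.
\begin{itemize}
\item If $y\ge4$, then $s\sqrt m\,\tilde u_j\ge3$, so $sZ(\sqrt m\,\tilde u_j)=1$. The claim follows from~\eqref{eq:read}.
\item If $w\ge1/4$, we use $s\sqrt m\,\tilde u_j>-2$, which gives $sZ(\sqrt m\,\tilde u_j)\ge0$. Replacing $(t,v_k)$ by $(k,\tilde v)$ moves $\theta$ by at most $3$, along a segment on which $A_j\ge\Lambda$. By~\eqref{eq:Wbounds}, $sW_j(k,\tilde v)\ge\frac14-C/\sqrt\Lambda\ge\frac18$. The claim again follows from~\eqref{eq:read}.
\end{itemize}
Differentiating~\eqref{eq:W} gives
\[
A_j\,\partial_tW_j=\sum_{k\text{ current}}\eta'(t-k)\,e^{-(t-k)/A_j}\,r_{j,k}(z_k)-W_j ,
\]
where the coefficients $\eta'(t-k)$ are non-negative and sum to $1$.
For a driven pair, therefore,
\[
A_j\dot w\ge e^{-2/A_j}-\tfrac12-C\ell^{-3}\ge\tfrac14 .
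\]
Note that $2q(a)\ge A_j$.
For a pair that is not driven, $\zeta=0$ and $|\dot w|\le C/A_j$.
Thus~\eqref{eq:hdot} yields
\begin{equation}\label{eq:two}
\dot h_{j,s}\le
\begin{cases}
2\psi(w)\,\dot b-\frac14\ell^{-4}-4\zeta&\text{if the pair is driven},\\[2pt]
2\psi(w)\,\dot b+C\ell^{-4}&\text{otherwise}.
\end{cases}
\end{equation}
It remains to choose $\dot b$.

\emph{Case 3a: $H\le\Lambda$.}
Then $b<B$ by hypothesis, and we take $\dot b=\ell^{-5}$.
Every non-exceptional active pair with $a\ge10\Lambda$ is driven.
Indeed, if $y<4$, then~\eqref{eq:active} gives $2q(a)\psi(w)<5\Lambda$, so $\psi(w)<1/2$ and $w>1/4$.
By~\eqref{eq:two}, such a pair has $\dot h_{j,s}\le4\ell^{-5}-\frac14\ell^{-4}\le0$.
Hence $\dot H\le0$, and
\[
\dot\Gamma_\cS\le-\ell^{-5}+14\ell^{-6}\le-\tfrac12\ell^{-5}.
\]

\emph{Case 3b: $H>\Lambda$.}
Then $b>0$ by~\eqref{eq:room}, and we take $\dot b=-\ell^{-3}$.
Every non-exceptional active pair now has $a\ge10\Lambda$.

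If $\zeta\le1/4$, then $16w-4<1$, and convexity gives $q(16w-4)\le1/4$.
So $\psi(w)\ge0.74$, and either line of~\eqref{eq:two} gives $\dot h_{j,s}\le-1.4\,\ell^{-3}$.

If $\zeta>1/4$, then $w>1/4$ and the pair is driven.
Since $\psi(w)>-1$, we get $\dot h_{j,s}\le2\ell^{-3}-1$.

As $H>0$, it follows that $\dot H\le-1.4\,\ell^{-3}$, and
\[
\dot\Gamma_\cS\le\ell^{-3}+14\ell^{-6}-1.4\,\ell^{-3}\le-\tfrac12\ell^{-5}.
\]
In both subcases $\|(\dot b,\dot u)\|\le2\ell^{-3}$, as was required, and the whole direction has norm at most $C$. \qed

\end{document}
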